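\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{Rems}[theo]{Remarks}
\newcommand{\on}{{\rm on}}
\newcommand{\off}{{\rm off}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sO}{\mathsf O}
\newcommand{\sP}{\mathsf P}
\newcommand{\sG}{\mathsf G}
\newcommand{\sS}{\mathsf S}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\He}{{\rm He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CQFD}{\hfill $\square$}

\begin{document}

\title{Long traces of on-off traffic: total variation thresholds\\ for the Gaussian and stable approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Aggregated heavy-tailed on-off traffic has three scaling limits, selected by a connection rate parameter $\lambda$. We ask which of them describes a whole trace of $n\to\infty$ time bins, in total variation. For fractional Poisson motion with tail index $1<\alpha<2$, we prove that the trace is indistinguishable from its fractional Brownian approximation if and only if $\lambda\gg n$, and from its stable L\'evy approximation if and only if $\lambda\ll n^{-(1+\alpha)/2}$. We find the limiting distance at both thresholds. We also prove that an on-off trace is indistinguishable from fractional Poisson motion when the bin width $a$ tends to infinity, $n$ is at most a small power of $a$, and there are many more than $\log a$ sources. For this we assume a second order condition on the tail of the on-periods, lighter off-periods, and density components. In that range both thresholds apply to on-off traffic, and the intermediate regime fills the whole region between them.
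\end{abstract}

\section{Introduction}

A measurement of network traffic is usually a long list of numbers: the amounts of data carried by a link in $n$ consecutive time bins of width $a$. Estimates of the Hurst index, confidence intervals and tests of fit are functions of the entire list. They are often calibrated as if the list consisted of increments of fractional Brownian motion or of a stable L\'evy process. Whether measured traffic is in fact Gaussian has been studied empirically, for instance by van de Meent, Mandjes and Pras (2006) \cite{MMP}.

The theoretical support for these two models comes from limit theorems for $m$ independent on-off sources whose on-periods have tail index $\alpha\in(1,2)$. Taqqu, Willinger and Sherman (1997) \cite{TWS} obtained them as iterated limits. Mikosch, Resnick, Rootz\'en and Stegeman (2002) \cite{MRRS} let $m$ and $a$ grow together. The outcome is then decided by a parameter $\lambda$ of order $ma^{1-\alpha}$, which is asymptotically the mean number of on-periods that start in a given bin and are longer than a bin. The limit is fractional Brownian motion if $\lambda\to\infty$ and stable L\'evy motion if $\lambda\to0$. Dombry and Kaj (2011) \cite{DK} showed that if $\lambda$ has a finite positive limit, one obtains fractional Poisson motion, also called the intermediate Telecom process. This process was found by Gaigalas and Kaj (2003) \cite{GK} and studied further by Gaigalas (2006) \cite{G} and by Kaj and Taqqu (2008) \cite{KT}. Leipus, Pilipauskait\.e and Surgailis (2021) \cite{LPS} extended the three limits to classes of shot noise and regenerative inputs.

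All of these are weak convergence theorems. They control a fixed number of bins, and do not determine the behavior of a general statistic of a long trace. They also leave the impression that fractional Poisson motion is a borderline case, which occurs only if $m$ and $a$ happen to be balanced.

In this paper we let $n\to\infty$ and compare the laws of whole traces in total variation. Two models are then close exactly when no test can separate them. For fractional Poisson motion we obtain the following picture.
\begin{center}
\begin{tabular}{ll}
$\lambda\ll n^{-(1+\alpha)/2}$ & the distance to the stable model tends to $0$,\\[2pt]
$n^{-(1+\alpha)/2}\ll\lambda\ll n$ & the distances to both models tend to $1$,\\[2pt]
$\lambda\gg n$ & the distance to the Gaussian model tends to $0$.
\end{tabular}
\end{center}
We compute the limiting distance on both boundaries. The failure in the middle range cannot be repaired by fitting parameters. For $1\ll\lambda\ll n$ the trace is far from every Gaussian model with stationary increments, and for $n^{-(1+\alpha)/2}\ll\lambda\ll1$ it is far from every L\'evy process.

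We then show that the on-off trace is close in total variation to fractional Poisson motion, by one bound that covers slow, intermediate and fast connection rates. The same picture therefore holds for on-off traffic. For long traces the intermediate regime is a range of $\lambda$ whose endpoints differ by the factor $n^{(3+\alpha)/2}$. The passage to the on-off model uses assumptions (A1) and (A2) below, which ask for more than regular variation. It also requires $m\gg\log a$ and $n\le a^\delta$, with a small $\delta>0$ that we have not optimized. The results for fractional Poisson motion itself have no such restrictions.

The closest earlier work of this kind concerns independent observations. Carpentier, Duval and Mariucci (2021) \cite{CDM} bound, from above and below, the total variation distance between $n$ increments of the small jumps of a L\'evy process and Gaussian noise. They show that the third and fourth cumulants govern it. Our Gaussian threshold is a long memory counterpart of their result, in a setting where the law is not a product. A limiting profile of the same shape as ours appears for Wishart matrices in R\'acz and Richey (2019) \cite{RR}. We know of no earlier analogue of the stable threshold.

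Section 2 sets up the models and recalls the known limits. Section 3 contains the results and the ideas behind them. The proofs are in Sections 4, 5 and 6.

\section{The models and background results}

The on-periods $X_1,X_2,\dots$ and off-periods $Y_1,Y_2,\dots$ of a source are two independent i.i.d. sequences of positive random variables, with laws $F_\on,F_\off$ and means $\mu_\on,\mu_\off$. Put $\bar F=1-F$, $\mu=\mu_\on+\mu_\off$, $p=\mu_\on/\mu$ and $q=\mu_\off/\mu$. We fix $\alpha\in(1,2)$, set $H=(3-\alpha)/2$, and use two assumptions.
\begin{itemize}
\item[(A1)] For some constants $L,\rho>0$, we have $\bar F_\on(x)=Lx^{-\alpha}(1+O(x^{-\rho}))$ as $x\to\infty$, and $\E Y_1^{\alpha+\rho}<\infty$.
\item[(A2)] Each of $F_\on$ and $F_\off$ dominates a positive multiple of Lebesgue measure on some interval.
\end{itemize}
Pareto on-periods and exponential off-periods are an example.

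An independent initial pair $(X_0,Y_0)$ makes the source stationary. With probability $p$, the variable $X_0$ has density $\bar F_\on/\mu_\on$ and $Y_0$ is an independent sample from $F_\off$. Otherwise $X_0=0$ and $Y_0$ has density $\bar F_\off/\mu_\off$. For $i\ge1$ the $i$th on-period starts at $T_i=\sum_{0\le j<i}(X_j+Y_j)$, and $N(t)=\#\{i\ge1:T_i\le t\}$ is a stationary renewal counting process. The time spent in the on-state during $[0,t]$ is
\begin{equation}\label{eq:W}
W(t)=X_0\wedge t+\sum_{i\ge1}X_i\wedge(t-T_i)_+ ,
\end{equation}
and $\E W(t)=pt$. Let $W_m$ be the sum of $m$ independent copies of $W$. The \emph{trace} $\Xi$ and the connection rate parameter $\lambda$ are defined by
\begin{equation}\label{eq:trace}
\Xi_k=\frac{W_m(ka)-W_m((k-1)a)-mpa}{qa},\quad 1\le k\le n,
\qquad \lambda=\frac{mL}{\mu a^{\alpha-1}}.
\end{equation}
We write $\sO_{n,m,a}$ for the law of $\Xi$.

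Next, put
\[
g(u)=\alpha u^{-\alpha-1},\qquad \nu(dx,du)=dx\,g(u)\,du\quad\mbox{on }\R\times(0,\infty).
\]
We call a point $(x,u)$ a \emph{session} and identify it with the interval $[x,x+u]$. Let $\tilde{\mathcal N}_\lambda$ be a compensated Poisson measure with intensity $\lambda\nu$. Fractional Poisson motion with intensity $\lambda$ is the process
\[
Z_\lambda(t)=\int\big|[x,x+u]\cap[0,t]\big|\;\tilde{\mathcal N}_\lambda(dx,du),\qquad t\ge0 .
\]
By a change of variables, $Z_\lambda(a\,\cdot)/a$ has the law of $Z_{\lambda a^{1-\alpha}}$. The $k$th unit increment of $Z_\lambda$ is $\int h_k\,d\tilde{\mathcal N}_\lambda$, where
\[
h_k=h_k(x,u)=\big|[x,x+u]\cap[k-1,k]\big|,\qquad k\in\Z .
\]
We compare $\sO_{n,m,a}$ with three laws on $\R^n$:
\begin{itemize}
\item $\sP_{n,\lambda}$, the law of the first $n$ unit increments of $Z_\lambda$;
\item $\sG_{n,\lambda}$, the centered Gaussian law with the same covariance. This is fractional Gaussian noise with Hurst index $H$ and variance $2\lambda/((\alpha-1)(2-\alpha)(3-\alpha))$;
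\item $\sS_{n,\lambda}$, the law of $n$ independent $\alpha$-stable variables with mean zero and L\'evy density $\lambda g$ on $(0,\infty)$.
\end{itemize}
In this notation the known results give the following.

\begin{theo}[\rm Mikosch {\it et al.}; Dombry--Kaj]\label{theo:known}
Suppose that $\bar F_\on(x)\sim Lx^{-\alpha}$ and that $\bar F_\off$ is regularly varying with index $-\alpha_\off$, where $\alpha<\alpha_\off<2$. Fix $n$ and let $m,a\to\infty$. Then
\begin{itemize}
\item $\lambda^{-1/2}\,\Xi\Longrightarrow\sG_{n,1}$ if $\lambda\to\infty$ (fast connection rate);
\item $\Xi\Longrightarrow\sP_{n,\lambda_0}$ if $\lambda\to\lambda_0\in(0,\infty)$ (intermediate connection rate);
\item $\lambda^{-1/\alpha}\,\Xi\Longrightarrow\sS_{n,1}$ if $\lambda\to0$ (slow connection rate).
\end{itemize}
\end{theo}

We write $\|\cdot\|$ for the total variation norm of a signed measure, and $d(P,Q)=\frac12\|P-Q\|$. For random vectors, $d$ refers to their laws. The smallest possible sum of the two error probabilities in a test of $P$ against $Q$ is $1-d(P,Q)$. The positive constants $c,C$ may vary from line to line and never depend on $m,a,n$ or $\lambda$.

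\section{Total variation limits for long traces}

The first result compares on-off traffic with fractional Poisson motion, without any balance between $m$ and $a$.

\begin{theo}\label{theo:onoff}
Assume {\rm (A1)} and {\rm (A2)}. There are $C,\delta>0$, depending only on $F_\on$ and $F_\off$, such that for all $n\ge1$, $a\ge2$ and $m\ge C\log a$,
\[
d(\sO_{n,m,a},\sP_{n,\lambda})\le Cn^2a^{-3\delta},
\]
with $\lambda$ as in \eqref{eq:trace}.
\end{theo}

To state the Gaussian threshold, let $f$ be the spectral density of $\sG_{n,1}$, normalized so that the covariance at lag $k$ is $\frac1{2\pi}\int_{-\pi}^\pi e^{ik\omega}f(\omega)\,d\omega$. For $y,y'\in\ell^2(\Z)$ put $\hat y(\omega)=\sum_ky_ke^{ik\omega}$ and $[y,y']=\frac1{2\pi}\int_{-\pi}^\pi\hat y\,\overline{\hat y'}/f$. With $h=(h_k)_{k\in\Z}$, define
\begin{equation}\label{eq:kappa}
\kappa=\frac16\int_{\{0\le x<1\}}\int\big[h(x,u),h(x',u')\big]^3\,\nu(dx',du')\,\nu(dx,du).
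\end{equation}
This constant depends only on $\alpha$. Let $\Phi$ be the standard normal distribution function.

\begin{theo}\label{theo:gauss}
We have $0<\kappa<\infty$, and the following statements hold.
\begin{itemize}
\item[\rm(i)] For all $n$ and $\lambda$, $d(\sP_{n,\lambda},\sG_{n,\lambda})\le C(n/\lambda)^{1/2}$.
\item[\rm(ii)] If $n\to\infty$ and $n/\lambda\to\tau\in[0,\infty]$, then
\[
d(\sP_{n,\lambda},\sG_{n,\lambda})\longrightarrow2\Phi\big(\tfrac12\sqrt{\kappa\tau}\big)-1 .
\]
\item[\rm(iii)] If $n/\lambda\to\infty$ and $\liminf\lambda>0$, then $\inf_Gd(\sP_{n,\lambda},G)\to1$. The infimum is over all Gaussian laws on $\R^n$ whose coordinates have a common mean.
\end{itemize}
\end{theo}

For the stable threshold, let $\Delta(\tau)$ be the total variation distance between the laws of the Poisson point processes on $(0,\infty)^2$ with intensities
\begin{equation}\label{eq:Delta}
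\tau g(v)g(w)\qquad\mbox{and}\qquad\tau\big(g(v)g(w)+g(v+w)\big),
\end{equation}
and set $\Delta(\infty)=1$.

\begin{theo}\label{theo:stable}
We have $0<\Delta(\tau)<1$ for $0<\tau<\infty$, and the following statements hold.
\begin{itemize}
\item[\rm(i)] For all $n$ and $\lambda$, $d(\sP_{n,\lambda},\sS_{n,\lambda})\le C(n\lambda^{2/(1+\alpha)})^{1/2}$.
\item[\rm(ii)] If $n\to\infty$ and $n\lambda^{2/(1+\alpha)}\to\tau\in[0,\infty]$, then
\[
d(\sP_{n,\lambda},\sS_{n,\lambda})\longrightarrow\Delta(\tau).
\]
\item[\rm(iii)] If $n\lambda^{2/(1+\alpha)}\to\infty$ and $\lambda\to0$, then $\inf_Qd(\sP_{n,\lambda},Q)\to1$. The infimum is over all exchangeable laws on $\R^n$.
\end{itemize}
\end{theo}

The triangle inequality now gives the picture announced in the introduction.

\begin{cor}\label{cor:main}
Assume {\rm (A1)} and {\rm (A2)}. Let $a\to\infty$, $m/\log a\to\infty$ and $n\le a^\delta$. Then $d(\sO_{n,m,a},\sP_{n,\lambda})\to0$, and parts {\rm(ii)} and {\rm(iii)} of Theorems \ref{theo:gauss} and \ref{theo:stable} hold with $\sO_{n,m,a}$ in place of $\sP_{n,\lambda}$. In particular, if also $n\to\infty$, then
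\begin{eqnarray*}
d(\sO_{n,m,a},\sG_{n,\lambda})\to0&\Longleftrightarrow&\lambda/n\to\infty,\\
d(\sO_{n,m,a},\sS_{n,\lambda})\to0&\Longleftrightarrow&\lambda\, n^{(1+\alpha)/2}\to0 .
\end{eqnarray*}
\end{cor}

\begin{Rems}
{\rm If $a^{-\delta/2}\le\lambda\le a^{\delta/2}$, then parts (ii) and (iii) hold for the on-off trace without the restriction $n\le a^\delta$. Indeed, the restriction is eventually satisfied when $\tau<\infty$. When $\tau=\infty$, it suffices to look at the first $n\wedge\lfloor a^\delta\rfloor$ bins.

One may also fix the observation window and refine the bins. Sampling $Z_\Lambda$ on $[0,1]$ with mesh $1/n$ gives $\sP_{n,\lambda}$ with $\lambda=\Lambda n^{\alpha-1}$, up to scale. As $n\to\infty$, the sample is therefore close to the Gaussian model exactly when $\Lambda\gg n^{2-\alpha}$, and close to the stable model exactly when $\Lambda\ll n^{-(3\alpha-1)/2}$. Finer bins make each single observation more Gaussian, but eventually reveal that the trace is not. In particular, the law of $Z_\Lambda$ on $[0,1]$ is singular with respect to that of fractional Brownian motion for every $\Lambda$, although the covariances can be matched exactly.}
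\end{Rems}

\paragraph{Heuristics of the proofs.}
For large $\lambda$ each bin has skewness of order $\lambda^{-1/2}$, which can be seen in about $\lambda$ observations. The difficulty is to show that long memory offers no better test. We replace sessions by Gaussian noise in order of increasing length. At each stage the Gaussian noise already obtained hides the next replacement. Sessions of length about $s$ cost $(n/\lambda)^{1/2}\min(s^{\alpha/2},s^{\alpha/2-1})$, which is summable over dyadic $s$. So only sessions comparable to one bin matter, and they produce a log-likelihood ratio that is asymptotically a cubic polynomial.

For small $\lambda$, the stable model amounts to assigning each session entirely to one bin. In truth a session may cross a boundary and make two neighboring observations large. Measure work in units of $\eps=\lambda^{1/\alpha}$. Two neighbors of size $x$ arise in this way with probability of order $\eps x^{1-\alpha}$, and by coincidence with probability of order $x^{-2\alpha}$. The two are equal at $x=\eps^{-1/(1+\alpha)}$, where both are $\lambda^{2/(1+\alpha)}$. This explains the threshold and the two terms in \eqref{eq:Delta}.

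Theorem \ref{theo:onoff} comes from a coupling of one source with a Poisson process of sessions. We turn the coupling into a total variation bound by smoothing, as is done for L\'evy processes in \cite{MR}. Here the smoothing is supplied by sources that regenerate at both ends of a bin.

\section{Proof of Theorem \ref{theo:onoff}}

We may assume that $a$ is large. Let $A=qa\,\Xi$, and let $A'$ be the vector of increments of $qZ_{mL/\mu}$ over the same $n$ bins. Then $A'/(qa)$ has law $\sP_{n,\lambda}$. The natural scale of one coordinate is
\[
b=\min\big\{(ma)^{1/\alpha},\,(ma^{3-\alpha})^{1/2}\big\}.
\]
We need two lemmas. We shall often use the inequality $\E|\sum\zeta_i|^r\le2\sum\E|\zeta_i|^r$ of von Bahr and Esseen \cite{vBE}, valid for martingale differences and $1\le r\le2$.

\begin{lem}\label{lem:coupling}
There are $\beta\in(\alpha,2)$ and a coupling of $W$ and $Z_{L/\mu}$ such that
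\[
\E\big|W(t)-pt-qZ_{L/\mu}(t)\big|^r\le Ct^{1+r-\beta},\qquad t\ge1,\quad r\in\{\beta,2\}.
\]
\end{lem}

\begin{lem}\label{lem:smoothing}
Let $m\ge C\log a$, $0<\eta\le1$ and $|y|\le\eta b$, and let $e_k$ be a coordinate vector. Then $d(A,A+ye_k)$ and $d(A',A'+ye_k)$ are at most $C(\eta^{1/2}\log a+a^{-1})$.
\end{lem}

\paragraph{Proof of Theorem \ref{theo:onoff}.}
Add $m$ independent copies of the coupling in Lemma \ref{lem:coupling}. The errors are centered, so
\[
\E|A_k-A_k'|\le C\min\big\{(mna)^{1/\beta},\,(m(na)^{3-\beta})^{1/2}\big\}\le Cna^{-\gamma}b,
\]
where $\gamma=\min\{1/\alpha-1/\beta,(\beta-\alpha)/2\}$. Let $U$ be independent and uniform on $[0,\eta b]^n$. Conditioning on $A$ and $A'$ gives
\[
d(A+U,A'+U)\le\frac1{\eta b}\sum_{k=1}^n\E|A_k-A_k'|\le Cn^2a^{-\gamma}/\eta .
\]
By Lemma \ref{lem:smoothing}, applied one coordinate at a time, adding $U$ changes the law of $A$ or $A'$ by at most $Cn(\eta^{1/2}\log a+a^{-1})$. The choice $\eta=a^{-2\gamma/3}$ proves the theorem with $\delta=\gamma/10$. \CQFD

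\paragraph{Proof of Lemma \ref{lem:coupling}.}
Decrease $\rho$ so that $\rho\le\alpha-1$. Choose $\beta\in(\alpha,2)$ so close to $\alpha$ that
\[
\beta\le\min\Big\{\alpha+\rho,\ \frac1{2-\alpha},\ \frac{3\alpha-1}2\Big\},\qquad\beta(1-\rho)<\alpha,\qquad(\beta-1)(1-\rho)<\alpha-1 .
\]
Call a quantity \emph{negligible} if it satisfies the moment bounds of the lemma. The following are negligible:
\begin{itemize}
\item[(a)] a variable with $L^2$ norm $O(t^{2-\alpha})$;
\item[(b)] a variable bounded in absolute value by $V\wedge t$, where $\E V^{\beta-1}<\infty$;
\item[(c)] the sum of an adapted sequence $\zeta_i$, each term centered at its conditional mean, provided that $\sum_i\E|\zeta_i|^r\le Ct^{1+r-\beta}$ for $r\in\{\beta,2\}$.
\end{itemize}

As in \cite{DK}, we begin with a renewal-reward decomposition. Besides \eqref{eq:W} we have
\[
t-W(t)=Y_0\wedge(t-X_0)_++\sum_{i\ge1}Y_i\wedge(t-T_i-X_i)_+ .
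\]
In both sums, center each term at its conditional mean given the preceding periods. The functions $\E(X_1-s)_+$ and $\E(Y_1-s)_+$ are $O((1+s)^{1-\alpha})$, and the number of renewals in a unit interval has bounded second moment. Hence the conditional means add up to $\mu_\on N(t)$ and $\mu_\off N(t)$ respectively, with errors of type (a). The term containing $Y_0$ is of type (b). The centered sum of off-periods is of type (c), since $\E(Y_1\wedge t)^r\le Ct^{r-\beta}$ and $\E N(t)=t/\mu$. Now $W(t)-pt=qW(t)-p(t-W(t))$ and $q\mu_\on=p\mu_\off$, so $N(t)$ cancels. Up to negligible terms, $(W(t)-pt)/q$ is therefore $X_0\wedge t$ plus the centered sum in \eqref{eq:W}.

Next we replace $T_i$ by $i\mu$. For $0\le s\le s'$,
\[
\E(X_1\wedge s'-X_1\wedge s)^r\le\int_s^{s'}rx^{r-1}\bar F_\on(x)\,dx .
\]
For almost every $x\in(0,t)$, the number of $i$ such that $x$ lies between $(t-T_i)_+$ and $(t-i\mu)_+$ equals $|N(t-x)-\lfloor(t-x)/\mu\rfloor|$. Its mean is at most $Ct^H$, because ${\rm Var}\,N(t)\le Ct^{3-\alpha}$ for $t\ge1$; see \cite{GK}, Equation (30). Thus the $r$th moments of the differences sum to at most $Ct^{H+r-\alpha}\le Ct^{1+r-\beta}$, and (c) applies. Up to negligible terms, $(W(t)-pt)/q$ equals
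\begin{equation}\label{eq:slots}
X_0\wedge t+\sum_{i\ge1}\big\{X_i\wedge(t-i\mu)_+-\E[X_i\wedge(t-i\mu)_+]\big\}.
\end{equation}

We now construct the coupling from the sessions of $Z_{L/\mu}$. For $i\ge1$, let $X_i^*$ be the greatest length of a session starting in $((i-1)\mu,i\mu]$. Let $X_0^*$ be the greatest right endpoint of a session starting in $(-\infty,0]$. These variables are independent, and
\[
\Prob(X_i^*\le x)=\exp(-Lx^{-\alpha})\quad(i\ge1),\qquad
\Prob(X_0^*\le x)=\exp\Big(-\frac{Lx^{1-\alpha}}{\mu(\alpha-1)}\Big).
\]
Recall that $\Prob(X_0>x)=\mu^{-1}\int_x^\infty\bar F_\on$. So for each $i\ge0$ the tails of $X_i$ and $X_i^*$ have ratio $1+O(x^{-\rho})$. Define $X_i$ as the quantile transform of $X_i^*$, and generate the off-periods by additional randomization. Then $|X_i-X_i^*|\le C(1+(X_i^*)^{1-\rho})$, whence
\[
\E|X_i-X_i^*|^\beta\le C\quad(i\ge1),\qquad\E|X_0-X_0^*|^{\beta-1}<\infty .
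\]

Consider the contribution to $Z_{L/\mu}(t)$ of the sessions starting in $((i-1)\mu,i\mu]$. Those of length at most $1$ contribute bounded variance. So do those of length greater than $1$ other than the longest, because their number is dominated by a Poisson variable and the minimum of two such lengths has tail $x^{-2\alpha}$. The overlap of the longest session with $[0,t]$ differs from $X_i\wedge(t-i\mu)_+$ by at most $\mu+(|X_i-X_i^*|\wedge t)$. Only $O(t)$ indices contribute. By (c), the sum in \eqref{eq:slots} differs negligibly from the contribution of all sessions starting after $0$.

The positive right endpoints of the remaining sessions form a Poisson process with intensity $(L/\mu)y^{-\alpha}dy$. In decreasing order they are $y_j=c\,\Gamma_j^{-1/(\alpha-1)}$, where $\Gamma_j$ are the points of a unit Poisson process, and $y_1=X_0^*$. These sessions contribute $\sum_j(y_j\wedge t)$ minus its mean, and the mean is $O(t^{2-\alpha})$. The difference $y_1\wedge t-X_0\wedge t$ is of type (b). So is $y_j\wedge t$ for each $j\ge2$, since $\beta-1<2(\alpha-1)$. For all large $j$, the $L^2$ norm of $y_j$ is at most $Cj^{-1/(\alpha-1)}$, which is summable. This accounts for all terms. \CQFD

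\paragraph{Proof of Lemma \ref{lem:smoothing}.}
Suppose that a real random variable $S$ satisfies
\begin{equation}\label{eq:smooth}
\E|S-\E S|\le Cb\log a,\qquad\int\theta^2|\E e^{i\theta S}|^2\,d\theta\le Cb^{-3}.
\end{equation}
Then $S$ has a density $\varphi$ with $\|\varphi'\|_{L^2}\le Cb^{-3/2}$. By the Cauchy--Schwarz inequality,
\[
d(S,S+y)\le\Prob(|S-\E S|>b/\eta)+(2b/\eta)^{1/2}|y|\,\|\varphi'\|_{L^2}\le C\eta^{1/2}\log a .
\]
It is thus enough to exhibit an independent summand $Se_k$, up to an error $C/a$ in total variation.

For $A'$, let $S$ be the contribution of the sessions of length at most $a/2$ that start in the first half of bin $k$. The L\'evy density of $S/q$ is $cma\,g(u)1_{\{u\le a/2\}}$. Hence
\[
|\E e^{i\theta S}|\le\exp\big(-cm\min\{a^{3-\alpha}\theta^2,a|\theta|^\alpha\}\big).
\]
Moreover $\E S^2\le Cma^{3-\alpha}$, and splitting the lengths at $(ma)^{1/\alpha}$ gives $\E|S|\le C(ma)^{1/\alpha}$. So \eqref{eq:smooth} holds.

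For $A$ we use a splitting construction in the spirit of Nummelin \cite{N}. By (A2), we can mark off-periods independently in such a way that the marked part of $F_\off$ is $c_0$ times Lebesgue measure on $[2y_0-2w_0,2y_0]$, where $0<w_0<y_0$. Say that a source \emph{splits at $t$} if a marked off-period starts in $[t-y_0,t-y_0+w_0]$ and ends in $[t+y_0-w_0,t+y_0]$. Given a split and the past, the end of this period is uniform on the second interval. The future is then independent of the past and has a fixed law. By Blackwell's theorem, the probability of a split at time $t$ after a renewal tends to $c_0w_0^2/\mu>0$ as $t\to\infty$. For large $\ell$, let $Q_\ell$ be the law of the on-time in $[t,t+\ell]$ given splits at both ends. We claim that
\begin{equation}\label{eq:cf}
1-|\hat Q_a(\theta)|^2\ge c\min\{a^{3-\alpha}\theta^2,\,a|\theta|^\alpha,\,1\},\qquad\theta\in\R .
\end{equation}

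Start from a split at time $0$. Let $S_\on$ and $S_\off$ be the centered sums of the first $\lfloor\ell/(4\mu)\rfloor$ complete on-periods and off-periods. They are independent, and for large $C_0$ each is at most $C_0\ell^{1/\alpha}$ in absolute value with probability at least $1/2$. For large $C_1$ and $C_1\ell^{1/\alpha}\le x\le\ell/8$ we also have $\Prob(x\le S_\on\le2x)\ge c\ell x^{-\alpha}$. To see this, let one on-period lie in $[5x/4,7x/4]$, and let the others be at most $x$ with centered sum in $[-x/5,x/5]$.

If $S_\on\le\ell/4$ and $|S_\off|\le C_0\ell^{1/\alpha}$, these cycles end before $3\ell/4$. By the stable invariance principle for the steps $qX_i-pY_i$, the centered on-time in the rest of $[0,\ell]$ is $O(\ell^{1/\alpha})$ in probability, uniformly in the ending time. So with conditional probability at least $c$, it is bounded by $C\ell^{1/\alpha}$ and there is a split at $\ell$. The total on-time is then $p\ell+qS_\on+O(\ell^{1/\alpha})$. Enlarging $C_1$, we find that the difference of two independent samples from $Q_\ell$ lies in $[qx/2,3qx]$ with probability at least $c\ell x^{-\alpha}$. Therefore
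\begin{equation}\label{eq:cf2}
1-|\hat Q_\ell(\theta)|^2\ge c\ell x^{2-\alpha}\theta^2\qquad\mbox{if }C_1\ell^{1/\alpha}\le x\le\min\{\ell/8,1/|\theta|\}.
\end{equation}

Taking $\ell=a$ and the largest allowed $x$ proves \eqref{eq:cf} for $|\theta|\le a^{-1/\alpha}/C_1$. Next let $a^{-1/\alpha}/C_1<|\theta|\le\theta_0$, where $\theta_0$ is a small constant. Take $x=1/|\theta|$ and $\ell=\frac12(x/C_1)^\alpha\le a/2$, so that \eqref{eq:cf2} gives $|\hat Q_\ell(\theta)|\le1-c$. Requiring a further split at $\ell$ shows that $Q_a\ge c\,Q_\ell*Q_{a-\ell}$, and \eqref{eq:cf} follows again.

Finally, by (A2) the law of $(X_1,Y_1)$ dominates a multiple of the law of $(x_1+V+V',\,y_1-V+V')$. Here $x_1,y_1$ are constants, and $V,V'$ are independent with uniform law $\upsilon$ on a small interval. The length of this cycle does not involve $V$. Hence
\begin{equation}\label{eq:unif}
Q_a\ge c\,\upsilon*Q'
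\end{equation}
for some probability law $Q'$. This gives \eqref{eq:cf} for $|\theta|>\theta_0$.

By stationarity we may move the observation window to $[a,(n+1)a]$. Each source splits at both ends of bin $k$ with probability at least $c$. Except with probability $Ce^{-cm}$, at least $2m'$ sources do so, where $m'$ is a deterministic integer with $m'\ge cm$. Their on-times in bin $k$ are independent samples from $Q_a$, independent of all other contributions to $A$. Apply \eqref{eq:unif} to $m'$ of them. Up to an error $Ce^{-cm}$, we obtain an independent summand $Se_k$ in which $S$ has law $Q_a^{*m'}*\upsilon*\upsilon$.

If $m\ge C\log a$, then $e^{-cm}\le C(ma)^{-3}\le Cb^{-3}$. As $\int\theta^2|\hat\upsilon|^4<\infty$, the second part of \eqref{eq:smooth} follows from \eqref{eq:cf}. For the first part let $r\in\{\alpha,2\}$. Estimating the sessions with $u\le1$ in $L^2$ gives
\[
\E|Z_{L/\mu}(a)|^r\le Ca^{r/2}+C\int_1^\infty(a+u)(u\wedge a)^rg(u)\,du\le Ca^{1+r-\alpha}\log a .
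\]
By Lemma \ref{lem:coupling}, the same bound holds for $W(a)-pa$. It also holds for the central moments of $Q_a$, since we condition on an event of probability at least $c$. Summing $m'$ independent terms proves \eqref{eq:smooth}. \CQFD

\section{Proof of Theorem \ref{theo:gauss}}

If $G$ is a probability law and $\chi$ a function on $\R^n$, we write $\chi G$ for the finite signed measure with Fourier transform $\chi\hat G$, when it exists. The first lemma is Taylor's formula for convolutions. This way of bounding total variation goes back to Le Cam \cite{LC}.

\begin{lem}\label{lem:taylor}
Let $G$ and $R_t$, $0\le t\le1$, be probability laws with $\hat R_t=\hat R_0e^{t\chi}$. If $\chi^jG$ exists for $j\le J$, then
\[
\Big\|G*R_1-\sum_{j<J}\frac1{j!}(\chi^jG)*R_0\Big\|\le\frac{\|\chi^JG\|}{J!}.
\]
\end{lem}

In this section we drop the indices $n,\lambda$. In matrix expressions $h$ stands for $(h_1,\dots,h_n)$. For $D\subset(0,\infty)$, let $\nu_D$ be the restriction of $\nu$ to $\{u\in D\}$, and let $\sP_D$ be the law of the contribution of these sessions. Put $\Sigma_D=\int hh^\top d\nu_D$, $\sG_D=N(0,\lambda\Sigma_D)$ and $\sG_D'=N(0,\frac12\lambda\Sigma_D)$. Set
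\[
\chi_D(\theta)=\lambda\int\Big(e^{i\theta\cdot h}-1-i\theta\cdot h+\tfrac12(\theta\cdot h)^2\Big)d\nu_D .
\]
For $0\le t\le1$ the function $\hat\sG_De^{t\chi_D}$ is a characteristic function, and at $t=1$ it is that of $\sP_D$.

\begin{lem}\label{lem:replace}
If $n^{\alpha-1}\le\lambda$, then
\begin{eqnarray*}
\|\sP_{(0,s]}-\sG_{(0,s]}\|&\le&C(n/\lambda)^{1/2}s^{\alpha/2},\qquad\ \ 0<s\le1,\\
\|\sG'_{(0,s]}*(\sP_{(s,\infty)}-\sG_{(s,\infty)})\|&\le&C(n/\lambda)^{1/2}s^{\alpha/2-1},\qquad1\le s\le n .
\end{eqnarray*}
\end{lem}

Define Hermite polynomials by $\sum_jt^j\He_j(x;\sigma^2)/j!=e^{tx-t^2\sigma^2/2}$.

\begin{lem}\label{lem:middle}
The integral \eqref{eq:kappa} converges absolutely. Fix $\eta\in(0,1)$, put $D=(\eta,1/\eta]$, and let $\kappa_\eta$ be the expression \eqref{eq:kappa} restricted to $u,u'\in D$. If $n\to\infty$ and $n/\lambda\to\tau\in(0,\infty)$, then for all $j$ and $J$,
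\[
\limsup\|\chi_D^j\sG_{(0,\eta]}\|\le C_{\tau,\eta}^j\sqrt{j!},\qquad
\limsup\|\chi_D^j\sG'_{(0,1/\eta]}\|\le C_\tau^j\sqrt{j!},
\]
\[
\Big\|\sum_{1\le j<J}\frac{\chi_D^j\sG}{j!}\Big\|\longrightarrow\E\Big|\sum_{1\le j<J}\frac{\He_j(\xi;\kappa_\eta\tau)}{j!}\Big|,\qquad\xi\sim N(0,\kappa_\eta\tau).
\]
Here $\kappa_\eta\ge0$, and $C_\tau$ does not depend on $\eta$.
\end{lem}

\paragraph{Proof of Theorem \ref{theo:gauss}.}
Part (i) is trivial if $n>\lambda$. Otherwise it follows from Lemma \ref{lem:replace} with $s=1$. This also proves (ii) for $\tau=0$.

Let $0<\tau<\infty$ and write $\sP=\sP_{(0,\eta]}*\sP_D*\sP_{(1/\eta,\infty)}$. We make three replacements. First, replace $\sP_{(0,\eta]}$ by $\sG_{(0,\eta]}$, using Lemma \ref{lem:replace}. Second, by Lemmas \ref{lem:taylor} and \ref{lem:middle}, replace $\sG_{(0,\eta]}*\sP_D$ by
\[
\sum_{j<J}\frac1{j!}\chi_D^j\sG_{(0,1/\eta]}=\Big(\sum_{j<J}\frac1{j!}\chi_D^j\sG'_{(0,1/\eta]}\Big)*\sG'_{(0,1/\eta]},
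\]
with error at most $C_{\tau,\eta}^J/\sqrt{J!}+o(1)$. The measure in parentheses has norm at most $\sum_jC_\tau^j/\sqrt{j!}+o(1)$. So, third, Lemma \ref{lem:replace} allows us to replace $\sP_{(1/\eta,\infty)}$ by $\sG_{(1/\eta,\infty)}$. Altogether,
\[
\limsup\Big\|\sP-\sum_{j<J}\frac{\chi_D^j\sG}{j!}\Big\|\le\frac{C_{\tau,\eta}^J}{\sqrt{J!}}+C'_\tau\,\eta^{1-\alpha/2}.
\]
For $\xi\sim N(0,\sigma^2)$, the series $\sum_j\He_j(\xi;\sigma^2)/j!$ converges in $L^2$ to $e^{\xi-\sigma^2/2}$, and $\frac12\E|e^{\xi-\sigma^2/2}-1|=2\Phi(\sigma/2)-1$. Apply the last statement of Lemma \ref{lem:middle}, and let $J\to\infty$ and then $\eta\to0$. This proves (ii) for finite $\tau$.

For (iii), put $\tilde h_k=h_k-\frac12(h_{k-l}+h_{k+l})$. The sessions meeting at least two of these three bins have $\nu$-measure $O(l^{1-\alpha})$. Hence $\int\tilde h_k^3\,d\nu\to\frac34\int h_k^3\,d\nu>0$ as $l\to\infty$. Fix $l$ such that the integral is positive, and consider the statistic
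\[
T(x)=\sum_{l<k\le n-l}\big(x_k-\tfrac12(x_{k-l}+x_{k+l})\big)^3 .
\]
Its mean $t_n$ under $\sP$ is at least $cn\lambda$. The function $\tilde h_k$ vanishes unless an endpoint of the session lies within distance $l+1$ of $k$, and $\sum_k|\tilde h_k|\le C(u\wedge1)$. Joint cumulants of the variables $\int\tilde h_k\,d\tilde{\mathcal N}_\lambda$ have the form $\lambda\int\tilde h_k^i\tilde h_{k'}^j\,d\nu$. For $2\le i+j\le6$ they are $O(\lambda)$, and if $i,j\ge1$ their absolute values sum over $k'$ to $O(\lambda)$. The covariance of two cubes is a sum of products of at most three such cumulants, at least one of which involves both indices. Since $\lambda$ is bounded below, ${\rm Var}_\sP\,T\le Cn\lambda^3$. So the event
\[
\big\{|T-t_n|\le(\lambda/n)^{1/4}\,t_n\big\}
\]
has $\sP$-probability tending to $1$.

Under a Gaussian law $G$ with constant mean, $T$ has mean zero, so $\|T-t_n\|_{L^2(G)}\ge t_n$. The inequality of Carbery and Wright \cite{CW} states that $G(|F|\le\epsilon\|F\|_{L^2(G)})\le C\epsilon^{1/3}$ for every polynomial $F$ of degree at most $3$ with nonzero norm, where $C$ is absolute. The event therefore has $G$-probability at most $C(\lambda/n)^{1/12}$. This proves (iii).

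For (ii) with $\tau=\infty$, passing to subsequences leaves only the case $\lambda\to0$. By Theorem \ref{theo:stable}(i), whose proof does not use the present theorem, the first coordinate under $\sP$ is then of order $\lambda^{1/\alpha}=o(\lambda^{1/2})$. This separates $\sP$ from $\sG$.

Finally, $\kappa=\lim\kappa_\eta\ge0$. If $\kappa$ were zero, (ii) and a diagonal argument would give $\tau_n\to\infty$ with $\tau_n\le n$ and $d(\sP_{n,n/\tau_n},\sG_{n,n/\tau_n})\to0$. This contradicts (iii). \CQFD

\paragraph{Proof of Lemma \ref{lem:taylor}.}
The measure on the left equals $\int_0^1\frac{(1-t)^{J-1}}{(J-1)!}(\chi^JG)*R_t\,dt$, because the two have the same Fourier transform. Convolution with $R_t$ does not increase the norm. \CQFD

\paragraph{Proof of Lemma \ref{lem:replace}.}
We first measure the size of one session against the noise formed by shorter sessions. For $\theta\in\ell^2(\Z)$ and $0<s\le\infty$, Plancherel's formula in the variable $x$ gives
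\begin{equation}\label{eq:plancherel}
\int\Big(\sum_k\theta_kh_k\Big)^2d\nu_{(0,s]}=\frac1{2\pi}\int_{-\pi}^\pi|\hat\theta|^2f_s,
\end{equation}
where
\[
f_s(\omega)=\sum_{z\in\omega+2\pi\Z}\frac{16\sin^2(z/2)}{z^4}\int_0^s\sin^2(zu/2)g(u)\,du .
\]
In particular $f_\infty=f$. Keeping only $z=\omega$ and $u\le1/|\omega|$ yields $f_s(\omega)\ge c\min(s,1/|\omega|)^{2-\alpha}$. The nonnegative sequence $(h_1,\dots,h_n)$, extended by zeros, has sum at most $u\wedge n$ and total variation at most $2$. Its Fourier transform is therefore bounded by $C\min(u\wedge n,1/|\omega|)$. Put $M(u)=\min(u^\alpha,u^{\alpha-1})$. If $u\wedge n\le2s$, then \eqref{eq:plancherel} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:size}
h^\top\Sigma_{(0,s]}^{-1}h=\sup_\theta\frac{(\theta\cdot h)^2}{\theta^\top\Sigma_{(0,s]}\theta}\le C\int_{-\pi}^\pi\min(u\wedge n,1/|\omega|)^\alpha d\omega\le CM(u\wedge n).
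\end{equation}
In the same way, the full sequence $h$ satisfies $[h,h]\le CM(u)$.

Next we compute $\chi_D^jG$ when $G=N(0,\lambda\Sigma)$ is nondegenerate and $D$ is bounded away from $0$. Let $\varrho$ be the image of $\lambda\nu_D$, restricted to sessions meeting $[0,n]$, under the map $v=(\lambda\Sigma)^{-1/2}h$. This is a finite measure with bounded support. Put $\phi_k=\frac1{k!}\int v^{\otimes k}d\varrho$. Let $I_k$ be the multiple Wiener--It\^o integral for the standard Gaussian vector $\zeta=(\lambda\Sigma)^{-1/2}x$, $x\sim G$. We recall from \cite{NP} that
\[
\E I_k(\phi)^2\le k!\,|\phi|^2,\qquad\E\big[I_k(\phi)e^{i\theta\cdot\zeta}\big]=\langle\phi,(i\theta)^{\otimes k}\rangle e^{-|\theta|^2/2},
\]
where $|\phi|$ is the Euclidean norm, with equality in the first relation for symmetric $\phi$. Expanding $\chi_D$ in powers of $\theta$, we see that $\chi_D^jG$ has $G$-density
\begin{equation}\label{eq:chaos}
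\sum_{k_1,\dots,k_j\ge3}I_{k_1+\dots+k_j}(\phi_{k_1}\otimes\dots\otimes\phi_{k_j}).
\end{equation}
The general term has $L^2$ norm at most $\prod_i(j^{k_i}k_i!\,|\phi_{k_i}|^2)^{1/2}$. Suppose that $|v|^2\le\vartheta$ on the support of $\varrho$ and that $\int vv^\top d\varrho\le K\,{\rm Id}$. The latter means $\Sigma_D\le K\Sigma$. From $|v\cdot w|^k\le\frac12\vartheta^{k-3}(v\cdot w)^2(|v|^2+|w|^2)$ we get
\begin{equation}\label{eq:tensor}
k!\,|\phi_k|^2=\frac1{k!}\iint(v\cdot w)^k\,d\varrho\,d\varrho\le\frac{K\vartheta^{k-3}}{k!}\int|v|^4d\varrho .
\end{equation}
So \eqref{eq:chaos} converges in $L^2$, which justifies the expansion. For $j=1$ its terms are orthogonal, and Lemma \ref{lem:taylor} with $J=1$ gives
\begin{equation}\label{eq:step}
\|G*(\sP_D-\sG_D)\|^2\le Ke^\vartheta\int|v|^4d\varrho .
\end{equation}

We apply this with $G=\sG'_{(0,s]}$. Take $D=(s,2s]$ if $s<n$, and $D=(s,\infty)$ if $n\le s\le2n$. In both cases \eqref{eq:size} allows $\vartheta=CM(s)/\lambda\le C$, and $\varrho$ has mass at most $C\lambda ns^{-\alpha}$. In the first case the identity $h(x,u)=h(x,u/2)+h(x+u/2,u/2)$ gives $\Sigma_{(s,2s]}\le2^{2-\alpha}\Sigma_{(s/2,s]}$, so we can take $K=4$. In the second case we can take $K=\int|v|^2d\varrho\le C$. Thus
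\[
\|\sG'_{(0,s]}*(\sP_D-\sG_D)\|^2\le C\frac n\lambda\,s^{-\alpha}M(s)^2=C\frac n\lambda\min(s^\alpha,s^{\alpha-2}).
\]
Replace dyadic ranges of lengths one at a time, from short to long. The Gaussian factor needed at each step is present by the previous steps. Summing the geometric series gives the second inequality of the lemma.

The first inequality follows in the same way, once we know that $\|\sP_{(0,s]}-\sG_{(0,s]}\|\to0$ as $s\to0$ for fixed $n$ and $\lambda$. Divide both vectors by $s^{1-\alpha/2}$. Their common covariance then tends to a positive multiple of the identity, and the jumps tend to zero uniformly. So both characteristic functions converge to the same Gaussian one. The sessions contained in single bins show that both are bounded by $\prod_k\exp(-c\lambda\min(\theta_k^2,|\theta_k|^\alpha))$. The densities therefore converge pointwise, and Scheff\'e's lemma completes the proof. \CQFD

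\paragraph{Proof of Lemma \ref{lem:middle}.}
By \eqref{eq:plancherel} with $\hat\theta=\hat y/f$, we have $\int[y,h]^2d\nu=[y,y]$ for $y\in\ell^2(\Z)$. Also $|[h,h']|^3\le\frac12[h,h']^2([h,h]+[h',h'])$. Invariance under integer shifts lets us move the restriction $0\le x<1$ from one session to the other. So the integral of the absolute value in \eqref{eq:kappa} is at most
\[
\int_{\{0\le x<1\}}[h,h]^2d\nu\le C\int_0^\infty M(u)^2g(u)\,du<\infty .
\]

Let $G=N(0,\lambda\Sigma)$ be any of $\sG_{(0,\eta]}$, $\sG'_{(0,1/\eta]}$ and $\sG$, and keep the notation of the previous proof. We have $\Sigma\ge c_\eta{\rm Id}$. The matrix $\Sigma_D$ has bounded entries and bounded band width. Hence, for fixed $\eta$, we can take $\vartheta=O(1/\lambda)$ and $K=O(1)$, and $\int|v|^4d\varrho=O(1)$. Write $\phi=\phi_3$. By \eqref{eq:tensor}, the density \eqref{eq:chaos} equals $I_{3j}(\phi^{\otimes j})+o(1)$ in $L^2(G)$.

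The contraction $\phi\otimes_2\phi$ is the symmetric matrix $\frac1{36}\iint(v\cdot w)^2vw^\top d\varrho\,d\varrho$. Its operator norm is at most $K^2\vartheta$, since
\[
\iint(v\cdot w)^2|\theta\cdot v||\theta\cdot w|\,d\varrho\,d\varrho\le\iint(v\cdot w)^2(\theta\cdot v)^2d\varrho\,d\varrho\le K^2\vartheta|\theta|^2 .
\]
Consequently $|\phi\otimes_1\phi|^2=|\phi\otimes_2\phi|^2=O(n/\lambda^2)\to0$. Put $\xi_n=I_3(\phi)$ and $\sigma_n^2=\E\xi_n^2=6|\phi|^2$. By the theorem of Nualart and Peccati \cite{NuP}, the vanishing of the contractions implies that $\xi_n$ is asymptotically normal along any subsequence on which $\sigma_n$ converges. All moments converge as well, by hypercontractivity.

The product formula expresses $\xi_nI_{3j}(\phi^{\otimes j})$ as a sum over partial pairings of the indices of $\phi$ with those of $\phi^{\otimes j}$. There is the empty pairing, and there are $6j$ pairings that join all three indices to one factor. Every other pairing contains $\phi\otimes_1\phi$ or $\phi\otimes_2\phi$, and contributes $o(1)$ by the Cauchy--Schwarz inequality. Thus
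\[
I_{3j+3}(\phi^{\otimes(j+1)})=\xi_nI_{3j}(\phi^{\otimes j})-j\sigma_n^2I_{3j-3}(\phi^{\otimes(j-1)})+o(1)
\]
in $L^2$, and hence in every $L^r$, $r<\infty$. This is the Hermite recursion. By induction, $\chi_D^jG$ has density $\He_j(\xi_n;\sigma_n^2)+o(1)$ in $L^2(G)$. In particular $\|\chi_D^jG\|\le\sigma_n^j\sqrt{j!}+o(1)$, which gives the first bound of the lemma. For $G=\sG'_{(0,1/\eta]}$ we can take $K=2$. Then \eqref{eq:size} and \eqref{eq:tensor} give $\sigma_n^2\le C(n/\lambda)\int M^2g$ for $n\ge1/\eta$, with $C$ independent of $\eta$. This gives the second bound.

It remains to show that $\sigma_n^2\to\kappa_\eta\tau$ when $G=\sG$. For a finite interval $I\subset\Z$, let $B_I$ be the inverse of the matrix $(\int h_jh_k\,d\nu)_{j,k\in I}$, extended by zeros to an operator on $\ell^2(\Z)$. Then
\begin{equation}\label{eq:sigma}
\sigma_n^2=\frac1{6\lambda}\iint\big(h'\cdot B_{[1,n]}h\big)^3\,d\nu_D\,d\nu_D .
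\end{equation}
As $I\uparrow\Z$, the quadratic form
\[
y\cdot B_Iy=\sup_{\theta\in\R^I}\Big(2\theta\cdot y-\frac1{2\pi}\int_{-\pi}^\pi|\hat\theta|^2f\Big)
\]
increases to $[y,y]$, because trigonometric polynomials are dense in $L^2(f)$. The limit form is bounded, since $f$ is bounded below. So $B_I$ converges strongly to the operator of $[\cdot,\cdot]$. The map $y\mapsto\int(y\cdot h')^3d\nu_D$ is continuous on $\ell^2(\Z)$ and bounded on bounded sets. Therefore the bounded numbers
\[
c_I=\int_{\{0\le x<1\}}\int(h'\cdot B_Ih)^3\,d\nu_D\,d\nu_D
\]
tend to $6\kappa_\eta$ as $I\uparrow\Z$. The double integral in \eqref{eq:sigma} equals $\sum_jc_{[1-j,n-j]}$, and only $n+O(1)$ terms are nonzero. It is thus $(6\kappa_\eta+o(1))n$, as required. \CQFD

\section{Proof of Theorem \ref{theo:stable}}

Suppose that $\lambda$ is small, and put
\[
\eps=\lambda^{1/\alpha},\qquad\bar z=\frac1{2\eps},\qquad x_*=\eps^{-1/(1+\alpha)},\qquad\tau_n=n\lambda^{2/(1+\alpha)}=nx_*^{-2\alpha}=n\eps^2x_*^2 .
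\]
Divide all coordinates by $\eps$, and call the resulting laws $\sP$ and $\sS$. Under $\sS$ the coordinates $S_k$ are independent and stable with L\'evy density $g$.

For $1\le U\le\bar z$, define $\sS^U$ as follows. For each $k=0,\dots,n$, take an independent Poisson process of pairs $(v,w)\in(0,\infty)^2$ with intensity $\eps g(v+w)1_{\{U<v+w\le\bar z\}}$. Add each pair to $(S_k,S_{k+1})$, ignoring coordinates $0$ and $n+1$. If $U=\eta x_*$, the rescaled pairs $(v,w)/x_*$ at one index have intensity
\begin{equation}\label{eq:pairs}
\frac{\tau_n}n\,g(v+w)1_{\{\eta<v+w\le\bar z/x_*\}},
\end{equation}
and $\bar z/x_*\to\infty$ as $\lambda\to0$.

Put $r(v,w)=g(v+w)/(g(v)g(w))$. For $E\subset(0,\infty)^2$, let $\sQ_E$ be the law of the Poisson process with intensity $\tau g(v)g(w)(1+r1_E)$.

\begin{lem}\label{lem:cross}
We have $d(\sP,\sS^U)\le C\big(n^{1/2}\eps U+(n\lambda)^{1/2}\big)$.
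\end{lem}

\begin{lem}\label{lem:lr}
Fix $\eta,\zeta\in(0,1)$ and let $E=\{v+w>\eta\}\cap[\zeta,1/\zeta]^2$. Let $\sS_E$ be obtained from $\sS^{\eta x_*}$ by keeping only the pairs in $x_*E$. If $n\to\infty$ and $\tau_n\to\tau\in(0,\infty)$, then $d(\sS_E,\sS)\to d(\sQ_E,\sQ_\emptyset)$.
\end{lem}

\paragraph{Proof of Theorem \ref{theo:stable}.}
Let $\mathcal H(E)=\iint_E(\sqrt{1+r}-1)^2g(v)g(w)\,dv\,dw$. Since $(\sqrt{1+r}-1)^2\le\min(r,r^2)$ and $g$ is decreasing, the integrand is at most $\min(g(v+w),1)$. So $\mathcal H$ is a finite nonzero measure. Two Poisson laws with intensities $\rho_1,\rho_2$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2)$. It follows that $0<\Delta(\tau)<1$ for $0<\tau<\infty$, and that
\begin{equation}\label{eq:hell}
|d(\sQ_E,\sQ_\emptyset)-\Delta(\tau)|\le(\tau\mathcal H(E^c))^{1/2}.
\end{equation}

For (i) we may assume that $\tau_n$, and hence $\lambda$, is small. Take $U=x_*$. By \eqref{eq:pairs}, the probability that any pair is added is at most $C\tau_n$. As $n\lambda\le\tau_n$, Lemma \ref{lem:cross} proves (i), and with it (ii) for $\tau=0$.

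Let $0<\tau<\infty$. Then $n\lambda\to0$. By Lemma \ref{lem:cross} and \eqref{eq:pairs},
\[
\limsup d(\sP,\sS_E)\le C\tau^{1/2}\eta+\tau\iint_{\{v+w>\eta\}\setminus E}g(v+w)\,dv\,dw .
\]
Apply Lemma \ref{lem:lr} and \eqref{eq:hell}, and let $\zeta\to0$ and then $\eta\to0$. This proves (ii) for finite $\tau$.

For (iii), fix a large number $\tau$ and keep only the first $n'=\lfloor\tau x_*^{2\alpha}\rfloor$ coordinates. This preserves exchangeability and does not increase distances. With $U=x_*/\tau$, Lemma \ref{lem:cross} gives $d(\sP,\sS^U)\le C\tau^{-1/2}+o(1)$ on these coordinates. Call a coordinate \emph{large} if it exceeds $\tau^{1/\alpha}x_*$. Consider the event that at most $2(n'/\tau)^{1/2}$ coordinates are large and that two of them are neighbors.

The number of large $S_k$ is binomial with mean asymptotic to $(n'/\tau)^{1/2}$, and the number of added pairs is bounded in probability. The number of pairs with both entries above $2\tau^{1/\alpha}x_*$ is Poisson, with mean tending to $c\tau^{1/\alpha}$. So under $\sS^U$ the event has probability at least $1-\exp(-c\tau^{1/\alpha})-o(1)$. Under an exchangeable law, given that $k$ coordinates are large, the probability that two of them are neighbors is at most $k^2/n'$. The event then has probability at most $4/\tau$. Letting $\tau\to\infty$ proves (iii).

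For (ii) with $\tau=\infty$, it remains to treat $\liminf\lambda>0$. In the original units, the largest coordinate is $O((n\lambda)^{1/2})$ in probability under $\sP_{n,\lambda}$, by the second moment. Under $\sS_{n,\lambda}$ it is of exact order $(n\lambda)^{1/\alpha}$. Since $n\lambda\to\infty$, the distance tends to $1$. \CQFD

\paragraph{Proof of Lemma \ref{lem:cross}.}
A session of length $u=\eps z$ now carries work $z$, and the intensity of $(x,z)$ is $dx\,g(z)\,dz$. The sessions with $z>\bar z$ that meet $[0,n]$ have total intensity at most $Cn\lambda$. The same is true of the jumps of $S_1,\dots,S_n$ that exceed $\bar z$. Both have compensator $\int_{\bar z}^\infty zg(z)\,dz$ in every coordinate. Replacing the former by the latter therefore changes $\sP$ by at most $C\min(n\lambda,1)$. Call the resulting law $\sP'$.

A session with $z\le\bar z$ meets at most two bins. Those inside a given bin have intensity $(1-\eps z)g(z)\,dz$. Those that cross a given boundary, with work $v$ on its left and $w$ on its right, have intensity $\eps g(v+w)\,dv\,dw$. Write $z=v+w$ and $\theta_0=\theta_{n+1}=0$. The L\'evy--Khintchine formula gives $\hat\sP'=\hat\sS^Ue^\chi$, where $\chi=\sum_{k=0}^n\chi_k$ and
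\[
\chi_k(\theta)=\eps\iint_{z\le\bar z}\Big[1_{\{z\le U\}}\big(e^{i(\theta_kv+\theta_{k+1}w)}-1\big)-\frac{e^{i\theta_kz}-1}2-\frac{e^{i\theta_{k+1}z}-1}2\Big]g(z)\,dv\,dw .
\]
The linear compensating terms have cancelled by the symmetry between $v$ and $w$.

Let $\psi$ be the density of the mean zero stable law with L\'evy density $g/2$, and let $G=\psi^{\otimes n}$. Since $\eps z\le1/2$ for $z\le\bar z$, the function $\hat\sS^Ue^{t\chi}/\hat G$ is an infinitely divisible characteristic function for $0\le t\le1$. By Lemma \ref{lem:taylor}, it suffices to bound $\|\chi G\|$.

The density $\psi$ is positive, unimodal and smooth with integrable derivatives, and $\psi(x)\sim g(x)/2$ as $x\to\infty$; see \cite{Zol}. It follows that, for all real $x$,
\[
\psi(x-v)\le C\psi(x)\quad(0\le v\le1),\qquad\int_0^\infty(1+z)^{-\alpha-1}\psi(x-z)\,dz\le C\psi(x).
\]
Indeed, monotonicity gives both bounds to the left of the mode, and for large $x$ one splits the integral at $z=x/2$. By the second bound and the Cauchy--Schwarz inequality, every function $\varphi\ge0$ on $(0,\infty)$ satisfies
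\begin{equation}\label{eq:conv}
\int\frac{(\varphi*\psi)^2}\psi\le C\int_0^\infty\varphi(z)^2(1+z)^{\alpha+1}dz .
\end{equation}
Positivity and Taylor's formula give $\psi'(x)^2\le C\psi(x)(\psi(x)+\sup_{|y-x|\le1}|\psi''(y)|)$, so $\int\psi'^2/\psi<\infty$. With the first bound this yields, for $0\le v\le1$,
\begin{equation}\label{eq:shift}
\int\frac{(\psi(\cdot-v)-\psi)^2}\psi\le C\int\Big(\sqrt{\psi(\cdot-v)}-\sqrt\psi\Big)^2\le Cv^2 .
\end{equation}

We now estimate the $L^2(G)$ norm of the $G$-density of $\chi_kG$, term by term. By \eqref{eq:shift}, the region $z\le1$ contributes at most $C\eps\int_0^1z^2g(z)\,dz\le C\eps$. In the region $z>1$, the terms $-1$ contribute at most $C\eps$. For the term in $(v,w)$, note that
\[
g(v+w)1_{\{1<v+w\le U\}}\le C\varphi(v)\varphi(w),\qquad\varphi(v)=(1+v)^{-(\alpha+1)/2}1_{\{v\le U\}} .
\]
So by \eqref{eq:conv} it contributes at most $C\eps U$. For the two terms on the axes, apply \eqref{eq:conv} with $\varphi(z)=zg(z)1_{\{1<z\le\bar z\}}$. They contribute at most $C\eps\bar z^{1-\alpha/2}\le C\lambda^{1/2}$. For $k=0$ and $k=n$ one coordinate is integrated out, which does not increase the norm.

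Thus the density of $\chi_kG$ has norm at most $C(\eps U+\lambda^{1/2})$. It has mean $\chi_k(0)=0$ and depends only on coordinates $k$ and $k+1$. Densities whose indices differ by at least $2$ are therefore orthogonal. Hence $\|\chi G\|\le Cn^{1/2}(\eps U+\lambda^{1/2})$. \CQFD

\paragraph{Proof of Lemma \ref{lem:lr}.}
The number of added pairs is bounded in probability. With probability tending to $1$, their indices lie in $\{1,\dots,n-1\}$ and differ pairwise by at least $2$. We restrict to this event. Given the indices, the pairs divided by $x_*$ are independent with a fixed density. Translation is continuous in $L^1$, and $(S_k,S_{k+1})/x_*\to0$ in probability. So, with an error $o(1)$ in total variation, each pair may overwrite $(S_k,S_{k+1})$ instead of being added to it.

Let $\psi_1$ be the density of $S_1$. The resulting measure has mass $1-o(1)$, and its density with respect to $\sS$ is
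\[
L_n=\exp\Big(-\frac{n+1}n\tau_n\iint_Eg(v+w)\,dv\,dw\Big)\sum_I\prod_{k\in I}\frac{\eps g(S_k+S_{k+1})}{\psi_1(S_k)\psi_1(S_{k+1})}1_{x_*E}(S_k,S_{k+1}).
\]
The sum is over subsets of $\{1,\dots,n-1\}$ without consecutive elements. Since $\psi_1\sim g$ at infinity and $\eps x_*^{1+\alpha}=1$, each factor equals $(1+o(1))(r1_E)(S_k/x_*,S_{k+1}/x_*)$, uniformly.

Under $\sS$, the points $(S_k,S_{k+1})/x_*$ are $1$-dependent. On $E$, the density of one point multiplied by $n$ converges uniformly to $\tau g(v)g(w)$. The probability that some two consecutive points lie in $E$ is $O(nx_*^{-3\alpha})\to0$. By Poisson approximation under local dependence \cite{AGG}, the points in $E$ converge in law to the restriction of $\sQ_\emptyset$ to $E$. Consequently $L_n$ converges in law to
\[
\exp\Big(-\tau\iint_Eg(v+w)\,dv\,dw\Big)\prod_{(v,w)}\big(1+r(v,w)\big),
\]
where the product is over the points of that restriction. This is the likelihood ratio $d\sQ_E/d\sQ_\emptyset$. Finally $d(\sS_E,\sS)=\E(1-L_n)_++o(1)$, and $x\mapsto(1-x)_+$ is bounded and continuous on $[0,\infty)$. \CQFD

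\begin{thebibliography}{99}

\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. {\it Ann. Probab.} 17 (1989), 9--25.

\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} 36 (1965), 299--303.

\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\it Math. Res. Lett.} 8 (2001), 233--248.

\bibitem{CDM} A. Carpentier, C. Duval and E. Mariucci. Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 57 (2021). arXiv:1810.02998.

\bibitem{DK} C. Dombry and I. Kaj. The on-off network traffic model under intermediate scaling. {\it Queueing Syst.} 69 (2011), 29--44. arXiv:1008.2472.

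\bibitem{G} R. Gaigalas. A Poisson bridge between fractional Brownian motion and stable L\'evy motion. {\it Stochastic Process. Appl.} 116 (2006), 447--462.

\bibitem{GK} R. Gaigalas and I. Kaj. Convergence of scaled renewal processes and a packet arrival model. {\it Bernoulli} 9 (2003), 671--703.

\bibitem{KT} I. Kaj and M. S. Taqqu. Convergence to fractional Brownian motion and to the Telecom process: the integral representation approach. In {\it In and Out of Equilibrium 2}, Birkh\"auser, 2008, 383--427.

\bibitem{LC} L. Le Cam. An approximation theorem for the Poisson binomial distribution. {\it Pacific J. Math.} 10 (1960), 1181--1197.

\bibitem{LPS} R. Leipus, V. Pilipauskait\.e and D. Surgailis. Aggregation of network traffic and anisotropic scaling of random fields. arXiv:2112.01893 (2021).

\bibitem{MR} E. Mariucci and M. Rei\ss. Wasserstein and total variation distance between marginals of L\'evy processes. {\it Electron. J. Stat.} 12 (2018), 2482--2514.

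\bibitem{MMP} R. van de Meent, M. Mandjes and A. Pras. Gaussian traffic everywhere? CWI Report PNA-E0602, 2006.

\bibitem{MRRS} T. Mikosch, S. Resnick, H. Rootz\'en and A. Stegeman. Is network traffic approximated by stable L\'evy motion or fractional Brownian motion? {\it Ann. Appl. Probab.} 12 (2002), 23--68.

\bibitem{NP} I. Nourdin and G. Peccati. {\it Normal Approximations with Malliavin Calculus.} Cambridge University Press, 2012.

\bibitem{NuP} D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. {\it Ann. Probab.} 33 (2005), 177--193.

\bibitem{N} E. Nummelin. A splitting technique for Harris recurrent Markov chains. {\it Z. Wahrsch. Verw. Gebiete} 43 (1978), 309--318.

\bibitem{RR} M. Z. R\'acz and J. Richey. A smooth transition from Wishart to GOE. {\it J. Theoret. Probab.} 32 (2019), 898--906.

\bibitem{TWS} M. S. Taqqu, W. Willinger and R. Sherman. Proof of a fundamental result in self-similar traffic modeling. {\it Comput. Commun. Rev.} 27 (1997), 5--23.

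\bibitem{Zol} V. M. Zolotarev. {\it One-Dimensional Stable Distributions.} American Mathematical Society, 1986.

\end{thebibliography}

\end{document}
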